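\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\xh}{\widehat{\x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}

\title{A Coordinatewise Analysis of Compressive Sensing by\\ Proximal Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Jin, Yang and Zhu that proximal gradient descent with a decreasing $\ell_1$ penalty recovers a sparse signal at a geometric rate while keeping its iterates sparse. The earlier proofs control the support by a counting argument, and then control the error by a separate argument from convex optimization. We replace both by one coordinatewise inequality for soft thresholding. The inequality locates the support, its sum bounds the $\ell_1$ error, and the sum of its squares bounds the $\ell_2$ error. Besides its brevity, the proof has two advantages. First, it needs no assumption on the restricted isometry constant of order $3s$. Second, it establishes the $\ell_1$ bound with the constant that was originally stated without proof.
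\end{abstract}

\section{Introduction and Related Work}

Compressive sensing asks for the recovery of an $s$-sparse vector $\x_*\in\R^d$ from the measurements $\y=U\x_*$, where $U$ may have far fewer rows than columns. A natural method alternates a gradient step for the least squares loss with soft thresholding, and lowers the threshold after every step. The main theorem of \citet{jin2013} states that, under restricted isometry conditions, (i) the supports of each iterate and of $\x_*$ together have at most $2s$ elements, and the error decreases geometrically (ii) in the $\ell_2$ norm and (iii) in the $\ell_1$ norm. In this note, we prove all three claims, for the same algorithm and the same parameters, from the triangle and Cauchy--Schwarz inequalities. We view the gradient step as $\x_*$ plus noise, and show that the $s$ largest entries of the noise control both the support and the error of the next iterate.

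Geometric convergence is known for many recovery methods, including iterative hard thresholding \citep{blumensath2009,foucart2012} and the homotopy method of \citet{xiao2013}. Below we discuss the arguments closest to ours. The proof of \citet{jin2013} has two parts. The first bounds the gradient step outside the support of $\x_*$ and counts the entries that survive thresholding. The second expands the objective $\frac12\|\x-\x_*\|_2^2$, applies the optimality of the proximal step and strong convexity, and bounds the cross terms by further isometry estimates of orders $2s$ and $3s$. No proof of (iii) is given, and combining (i) with (ii) loses a factor $\sqrt2$. The method was developed further by \citet{zhang2015} and \citet{yang2019}. The latter paper treats the unit step size, and its Theorem~1 has the simplest proof we know of the analogues of (i) and (ii). It shortens the second part, but still needs both parts, the optimality of the proximal step, and an estimate of order $3s$.

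Coordinatewise arguments are familiar under the more restrictive assumption of small mutual coherence \citep{maleki2009,jiao2017}. In the analysis of \citet{jiao2017}, every noise entry lies below the threshold, so no wrong index ever enters the support. Under restricted isometry some noise entries may exceed the threshold, and these have to be accounted for. Continuation methods for nonconvex penalties have also been studied under restricted isometry through elementary properties of the thresholding map \citep{hu2025,hu2026}.

Our proof borrows several ingredients. The induction hypothesis, the splitting of $U^\top U$ into blocks, and the comparison of the $s$th largest entry with a root mean square come from \citet{jin2013}. In particular, Theorem~\ref{thm:noise} below is a variant of their Theorem~2 and of Proposition~1 of \citet{yang2019}. Writing the gradient step as signal plus noise is standard for hard thresholding. The scalar bound $|\soft_\lambda(x+w)-x|\le\lambda+|w|$ is classical \citep[see][Lemma~1]{jiao2017}, and so is cutting a vector at the level of its $s$th largest entry \citep[see][]{ogryczak2003}. What we add is inequality~(\ref{eqn:key}) and its summation. They show that the one matrix estimate already needed for the support also controls the error, so that the whole optimization part of the earlier proofs can be dropped.

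\section{Algorithm}

Write $[d]=\{1,\ldots,d\}$, and let $\cS(\x)\subseteq[d]$ be the support of $\x\in\R^d$. The signal $\x_*$ has support $\cS_*$ with $|\cS_*|\le s$, where $1\le s\le d/2$. We are given a matrix $U\in\R^{m\times d}$, the measurements $\y=U\x_*$, and a bound $R\ge\|\x_*\|_2$. For $\cA\subseteq[d]$, the matrix $U_\cA$ consists of the columns of $U$ indexed by $\cA$. The analysis is deterministic, and $U$ enters it only through the following constants of \citet{candes2005}, which we state in terms of the spectral norm.

\begin{definition}[restricted isometry constant]
$\delta_s$ is the maximum of $\|U_\cA^\top U_\cA-I\|_2$ over all $\cA\subseteq[d]$ with $|\cA|\le s$.
\end{definition}

\begin{definition}[restricted orthogonality constant]
$\theta_{s,s}$ is the maximum of $\|U_\cA^\top U_\cB\|_2$ over all disjoint $\cA,\cB\subseteq[d]$ with $|\cA|,|\cB|\le s$.
\end{definition}

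Let $[u]_+=\max(u,0)$. Soft thresholding at level $\lambda\ge0$ is the map
\[
\soft_\lambda(u)=\sign(u)\,[\,|u|-\lambda\,]_+ ,
\]
applied to vectors entry by entry. Algorithm~\ref{alg:1} is the method of \citet{jin2013}. We write $\cS_t=\cS(\x_t)$ for the supports of its iterates.

\begin{algorithm}[ht]
\caption{Proximal Gradient Descent with Decreasing Regularization \citep{jin2013}}
\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bf Input:} $U$, $\y$, and parameters $\gamma,\tau_1,\ldots,\tau_T$
\STATE $\x_1=0$
\FOR{$t=1,\ldots,T$}
\STATE $\xh_t=\x_t-\frac{1}{1+\gamma}U^\top(U\x_t-\y)$
\STATE $\x_{t+1}=\soft_{\lambda_t}(\xh_t)$, where $\lambda_t=\tau_t/(1+\gamma)$
\ENDFOR
\STATE {\bf Output:} $\x_{T+1}$
\end{algorithmic}
\end{algorithm}

\citet{jin2013} take $\gamma=\max(\delta_{3s},\theta_{s,s}+\delta_s)$, assume $\gamma\le1/4$, and set
\begin{equation}\label{eqn:tau}
\tau_t=\frac{\theta_{s,s}+\delta_s+\gamma}{\sqrt s}\,\Delta_t,
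\qquad \Delta_t=(4\gamma)^{(t-1)/2}R .
\end{equation}

\paragraph{Remark:} The original statement has $R$ in the parameters~(\ref{eqn:tau}) but $\|\x_*\|_2$ in the error bounds, while its proof works with $R$ throughout. The bounds with $\|\x_*\|_2$ cannot hold for every $R\ge\|\x_*\|_2$. Indeed, if $0<\gamma<1/4$ and $\x_*\ne0$, a large enough $R$ gives $\x_2=0$, so that $\|\x_2-\x_*\|_2>(4\gamma)^{1/2}\|\x_*\|_2$. The statement must therefore be read either with $R$ in the bounds or with $R=\|\x_*\|_2$.

\medskip
The main theorem below contains both readings, and its range of $\gamma$ includes the original choice.

\begin{thm}\label{thm:main}
Let $\x_*$ be $s$-sparse with $\|\x_*\|_2\le R$, and let $\y=U\x_*$. Run Algorithm~\ref{alg:1} with any $\gamma$ such that $\theta_{s,s}+\delta_s\le\gamma\le1/4$, and with $\tau_t$ given by~(\ref{eqn:tau}). Then, for $t=1,\ldots,T+1$,
\begin{enumerate}
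\item[(i)] $|\cS_t\cup\cS_*|\le2s$,
\item[(ii)] $\|\x_t-\x_*\|_2\le(4\gamma)^{(t-1)/2}R$,
\item[(iii)] $\|\x_t-\x_*\|_1\le\sqrt s\,(4\gamma)^{(t-1)/2}R$.
\end{enumerate}
Moreover, (ii) and (iii) hold with $\|\x_*\|_2$ in place of $R$ whenever $2\sqrt\gamma\,R\le(1+\gamma)\|\x_*\|_2$, and in particular when $R=\|\x_*\|_2$.
\end{thm}

\section{Analysis}

For a vector $\w$, we denote its $i$th entry by $w_i$ and its restriction to a set $\cA$ by $\w_\cA$. We begin by showing that the noise left by a gradient step is small on every set of $s$ coordinates.

\begin{thm}\label{thm:noise}
Let $\gamma\ge\theta_{s,s}$, let $\e\in\R^d$ have at most $2s$ nonzero entries, and let $\w=\e-\frac1{1+\gamma}U^\top U\e$. For every $\cA\subseteq[d]$ of size $s$,
\[
\|\w_\cA\|_2\le\frac{\theta_{s,s}+\delta_s+\gamma}{1+\gamma}\,\|\e\|_2 .
\]
\end{thm}

\begin{proof}
Split $\cS(\e)\setminus\cA$ into disjoint sets $\cB$ and $\cC$, each of size at most $s$. Then
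\[
(1+\gamma)\w_\cA=\gamma\e_\cA+(I-U_\cA^\top U_\cA)\e_\cA-U_\cA^\top U_\cB\e_\cB-U_\cA^\top U_\cC\e_\cC .
\]
The two definitions and the Cauchy--Schwarz inequality give
\begin{align}
(1+\gamma)\|\w_\cA\|_2
&\le(\gamma+\delta_s)\|\e_\cA\|_2+\theta_{s,s}\|\e_\cB\|_2+\theta_{s,s}\|\e_\cC\|_2\nonumber\\
&\le\sqrt{(\gamma+\delta_s)^2+2\theta_{s,s}^2}\;\|\e\|_2 .\label{eqn:noise}
\end{align}
Since $2\theta_{s,s}^2\le2\theta_{s,s}(\gamma+\delta_s)$, the square root is at most $\gamma+\delta_s+\theta_{s,s}$.
\end{proof}

The next statement does not involve $U$. It describes what soft thresholding does to a sparse vector with such noise added.

\begin{thm}\label{thm:soft}
Let $\w\in\R^d$, and let $\cA$ index its $s$ largest entries in magnitude, with ties broken arbitrarily. If $\|\w_\cA\|_2\le\sqrt s\,\lambda$, then $\h=\soft_\lambda(\x_*+\w)-\x_*$ satisfies
\[
\cS(\h)\subseteq\cS_*\cup\cA,\qquad \|\h\|_2\le2\sqrt s\,\lambda,\qquad \|\h\|_1\le2s\lambda .
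\]
\end{thm}

\begin{proof}
Let $\mu=\min_{i\in\cA}|w_i|$, so that $\mu\le\lambda$. Put $c=\lambda+\mu$ and $v_i=[\,|w_i|-\mu\,]_+$, and note that $v_i=0$ outside $\cA$. Since $\soft_\lambda$ moves each entry by at most $\lambda$, and $\x_*$ vanishes outside $\cS_*$,
\begin{equation}\label{eqn:key}
|h_i|\le
\begin{cases}
\lambda+|w_i|\le c+v_i, & i\in\cS_*,\\[2pt]
[\,|w_i|-\lambda\,]_+\le v_i, & i\notin\cS_* .
\end{cases}
\end{equation}
Hence $\cS(\h)\subseteq\cS_*\cup\cA$. Let $\z\in\R^s$ have the entries $c+v_i=\lambda+|w_i|$, $i\in\cA$. Summing~(\ref{eqn:key}) and its square, and using $|\cS_*|\le s=|\cA|$, we get
\[
\|\h\|_1\le sc+\sum_{i\in\cA}v_i=\|\z\|_1,
\qquad
\|\h\|_2^2\le sc^2+2c\sum_{i\in\cA}v_i+\sum_{i\in\cA}v_i^2=\|\z\|_2^2 .
\]
Finally, $\|\z\|_2\le\sqrt s\,\lambda+\|\w_\cA\|_2\le2\sqrt s\,\lambda$ and $\|\z\|_1\le\sqrt s\,\|\z\|_2$.
\end{proof}

The main theorem now follows by induction.

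\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims hold for $t=1$, because $\x_1=0$ and $\|\x_*\|_1\le\sqrt s\,\|\x_*\|_2$. Suppose that (i) and (ii) hold for some $t\le T$. Take $\e=\x_t-\x_*$ in Theorem~\ref{thm:noise}. Then $\xh_t=\x_*+\w$, and by~(\ref{eqn:tau}) we have $\|\w_\cA\|_2\le\sqrt s\,\lambda_t$ for every $\cA$ of size $s$. Theorem~\ref{thm:soft} therefore applies with $\lambda=\lambda_t$ and $\h=\x_{t+1}-\x_*$. Its three conclusions give (i), (ii) and (iii) for $t+1$, because
\begin{equation}\label{eqn:rate}
2\sqrt s\,\lambda_t\le\frac{4\gamma}{1+\gamma}\,\Delta_t=\frac{2\sqrt\gamma}{1+\gamma}\,\Delta_{t+1}\le\Delta_{t+1}.
\end{equation}
For the last assertion, note that we have proved (ii) and (iii) with $R$ replaced by $\|\x_*\|_2$ when $t=1$ and, by~(\ref{eqn:rate}), with $R$ replaced by $2\sqrt\gamma\,R/(1+\gamma)$ when $t\ge2$.
\end{proof}

The proof is complete. We close with two remarks that it does not depend on.

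\paragraph{Remark:} The condition on $R$ in the last assertion of Theorem~\ref{thm:main} is necessary up to a factor $2$. Let $0<\gamma<1/4$, $d\ge3s$, $|\cS_*|=s$ and $U=\sqrt{1+\gamma}\,I$. Then $\delta_s=\delta_{3s}=\gamma$, $\theta_{s,s}=0$, and $\xh_t=\x_*$ for all $t$. Once $\lambda_t$ is below the magnitude of every nonzero entry of $\x_*$,
\[
\|\x_{t+1}-\x_*\|_2=\sqrt s\,\lambda_t=\frac{\sqrt\gamma}{1+\gamma}\,(4\gamma)^{t/2}R .
\]
This exceeds $(4\gamma)^{t/2}\|\x_*\|_2$ whenever $\sqrt\gamma\,R>(1+\gamma)\|\x_*\|_2$.

\paragraph{Remark:} The same argument proves Theorem~1 of \citet{yang2019}. There the step size is $1$, the threshold is $\lambda_t=(\delta_s+\sqrt2\,\theta_{s,s})\Delta_t/\sqrt s$, and $\Delta_{t+1}=(\delta_s+\sqrt2\,\theta_{s,s}+\delta_{3s})\Delta_t$ with $\Delta_1\ge\|\x_*\|_2$. The claims are $|\cS_t\setminus\cS_*|\le s$ and $\|\x_t-\x_*\|_2\le\Delta_t$. Assume them for $t$. Inequality~(\ref{eqn:noise}) holds for every $\gamma\ge0$, and with $\gamma=0$ it gives $\|\w_\cA\|_2\le\sqrt s\,\lambda_t$. Also $\|\w_\cA\|_2\le\delta_{3s}\Delta_t$, since $|\cA\cup\cS_t\cup\cS_*|\le3s$. The proof of Theorem~\ref{thm:soft} then yields $\cS_{t+1}\setminus\cS_*\subseteq\cA$ and $\|\x_{t+1}-\x_*\|_2\le\sqrt s\,\lambda_t+\|\w_\cA\|_2\le\Delta_{t+1}$.

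\end{document}
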